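# THE MEMORY COST OF ONLINE LEARNING UNDER ADVERSARIAL CORRUPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust bandit algorithms often store every context and reward. We ask when this is necessary. Consider $k$-armed linear bandits with $d$-dimensional Gaussian contexts, noise level $\sigma$, and parameters of norm at most $\sigma$. An adversary who sees the contexts corrupts each reward with probability $\epsilon$. For small $\epsilon$ and a long enough horizon $T$, $\tilde O(kd)$ bits of memory suffice for regret $O(\sigma\epsilon T\sqrt{\log k})$, and $\tilde O(k^3d^2/\epsilon^2)$ bits suffice for $O(\sigma\epsilon T)$.

Our main result is an unconditional lower bound. Fix $\delta>0$, let $k,T,1/\epsilon$ be polynomially bounded in $d$, and let $\epsilon\le d^{-\delta}$. For large $d$ and $k$, every learner with $d^{2-\delta}/\epsilon^2$ bits has regret $\Omega(\sigma\epsilon T\sqrt{\log k})$. Hence, for a large fixed $k$ and polynomial $T\ge d^2$, the attainable guarantee $\tilde O(\sigma\sqrt{dT})+O(\sigma\epsilon T)$ requires $d^{1-\delta}T$ bits, nearly the size of the whole history. In the same range of $\epsilon$, one-pass robust estimation of a Gaussian mean to error $O(\epsilon)$, from polynomially many samples corrupted in total variation, requires $d^{2-\delta}/\epsilon^2$ bits. This nearly matches the space taken by the sample for Tukey's median.

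## 1 INTRODUCTION

Classical linear bandit algorithms summarize the past in a few matrices. Anonymous (n.d.) proposed robust counterparts for Huber-contaminated rewards, which keep the entire history, and asked whether this gap in space can be reduced. The answer turns out to depend on the corruption penalty one is willing to pay. A penalty of $\sigma\epsilon T\sqrt{\log k}$ needs very little memory. Improving it to $O(\sigma\epsilon T)$, the penalty for bandits without contexts, can require memory nearly as large as the history.

We use the following model. There are $k\ge2$ arms with unknown vectors $\mu_i^*\in\mathbb R^d$. In round $t$ the learner sees i.i.d. contexts $x_1^t,\dots,x_k^t$, pulls an arm $i_t$, and observes
$$\tilde r_t\sim(1-\epsilon)\,\mathcal N(\mu_{i_t}^*\cdot x_{i_t}^t,\sigma^2)+\epsilon Q_t .$$
The adversary chooses $Q_t$ knowing the history, the current contexts and the arm. Contexts are $\mathcal N(0,I)$ unless stated otherwise. We assume that $\sigma$ is known and $\|\mu_i^*\|\le\sigma$. These assumptions restrict the upper bounds and strengthen the lower bounds. The pseudo-regret is
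$$\mathsf{Reg}=\sum_{t=1}^T\mathbb E\big[\max_i\mu_i^*\cdot x_i^t-\mu_{i_t}^*\cdot x_{i_t}^t\big].$$
An *$S$-bit algorithm* carries $S$ bits from one round to the next. Within a round it has unlimited time and space. It may read the round number and a random tape for free.

**Overview of results.** We begin with two algorithms. Here $\tilde O$ hides factors polylogarithmic in the parameters.

**Theorem 1 (Informal Theorem).** *Let $\epsilon\le c/\log k$ for a small constant $c$. An efficient learner with $\tilde O(kd)$ bits has regret $\tilde O(\sigma\sqrt{dkT})+O(\sigma\epsilon T\sqrt{\log k})$. An exponential-time learner with $\tilde O(kdT)$ bits has regret $\tilde O(\sigma k\sqrt{dT})+O(\sigma\epsilon T)$.*

Under our norm bound, both learners remove the factor $\sqrt d$ from the penalty $\sigma\epsilon\sqrt d\log(1/\epsilon)T$ of Anonymous (n.d.). Given $\epsilon$, the second learner can stop storing data after $\tilde O(k^3d^2/\epsilon^2)$ bits. Our main result shows that, for a large fixed $k$, this amount is nearly necessary.

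**Theorem 2 (Informal Theorem).** *Fix $\delta>0$. Let $d$ and $k$ be large, let $k,T,1/\epsilon$ be at most a fixed polynomial in $d$, and let $\epsilon\le d^{-\delta}$. Every learner with $d^{2-\delta}/\epsilon^2$ bits has worst-case regret $\Omega(\sigma\epsilon T\sqrt{\log k})$.*

In this range, raising the memory from $\tilde O(kd)$ to $d^{2-\delta}/\epsilon^2$ bits improves the penalty by at most a constant factor. Taking $\epsilon\approx\sqrt{d/T}$ gives a memory bound linear in $T$ (Corollary 1). For general context distributions, we show that limited memory can cost a power of $k$ (Theorem 7(b)).

The method also applies to the basic problem of robust statistics.

**Theorem 3 (Informal Theorem).** *Fix $\delta>0$, and let $1/\mathrm{poly}(d)\le\epsilon\le d^{-\delta}$ with $d$ large. A one-pass estimator reads $\mathrm{poly}(d)$ samples from a law within total variation distance $\epsilon$ of $\mathcal N(\mu,I)$. If it has $d^{2-\delta}/\epsilon^2$ bits, its worst-case error is $\Omega(\epsilon\sqrt{\log(1/\epsilon)})$.*

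Diakonikolas et al. (2022) attain this error with $\tilde O(d)$ bits. Tukey's median attains error $O(\epsilon)$ from $O(d/\epsilon^2)$ samples (see Diakonikolas & Kane, 2023), which occupy $\tilde O(d^2/\epsilon^2)$ bits for bounded $\mu$. So both the error and the memory threshold are nearly determined. The best earlier memory bound we know for this problem is nearly quadratic in $d$ (arXiv:2612.42591). Appendix A discusses related work.

**Techniques.** The hard instances hide a direction by moment matching, following Diakonikolas et al. (2017). Detecting the direction reduces to learning from binary labels of bias $\beta\approx\epsilon$. We prove that this takes nearly $d^2/\beta^2$ bits.

We expand the likelihood ratio and cut each monomial after its first $\ell\approx d^{1-\delta}$ factors, as Forbes & Kelley (2018) do for branching programs. The problem then reduces to counting the $\ell$-tuples of samples whose products correlate with products from an independent data set. This count is the main new step. By Gaussian isoperimetry, outside an event of probability $e^{-4S}$ the count is roughly what it would be if the two data sets shared $S/d$ samples. Each such sample contributes a signal of $\beta^2$, so detection fails while $\beta^2S/d\ll\ell$.

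## 2 LINEAR CONTEXTUAL BANDITS

From now on we rescale so that $\sigma=1$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $g$ for a standard normal variable. In this section $c,C,c_0,C_0$ are suitable absolute constants.

The first algorithm combines sign gradient steps (compare Pesme & Flammarion, 2020) with a UCB bonus.

> **Input:** The horizon $T$. Set $w_i=0$, $n_i=0$, $\Gamma=C\sqrt{d\log(kT)}$ and $B=C\Gamma\log(kT)$. In each round:
> 1. Pull the arm $i$ maximizing $w_i\cdot x_i^t+B/\sqrt{n_i+1}$.
> 2. Increase $n_i$ by one, and add $\operatorname{sign}(\tilde r_t-w_i\cdot x_i^t)\,x_i^t/(c_0n_i)$ to $w_i$.
> 3. Project $w_i$ onto the ball of radius 2. Round its entries toward zero to multiples of $(dT)^{-3}$.

Figure 1: A robust learner with small memory.

**Theorem 4.** *For $\epsilon\le1/C_0$, the algorithm in Figure 1 uses $O(kd\log(dT))$ bits and has regret $\tilde O(\sqrt{dkT})+O(\epsilon T\sqrt{\log k})$.*

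Put $D_i=(\|w_i-\mu_i^*\|-C_0\epsilon)_+$.

**Lemma 1.** *Let $\epsilon\le1/C_0$. With probability $1-O((kT)^{-2})$, we have $D_i^2=O(\Gamma^2\log(kT)/(n_i+1))$ for all arms and rounds. The same holds if the arms are pulled in a fixed order.*

*Proof.* Draw each context conditioned on its components along $w_i$ and orthogonal to $w_i$ both having norm at most $\Gamma/2$. If $w_i=0$, use any direction. This changes the process by at most $(kT)^{-2}$ in total variation.

Condition on the past, on the other arms' contexts, and on arm $i$ being pulled. Drop the index $i$. The two components of $x$ remain independent, and the orthogonal one remains symmetric. The coordinate along $w$ is conditioned to exceed a threshold, which keeps its mean absolute value above a constant. So, with $e=\mu^*-w$, we have $M:=\mathbb E|e\cdot x|\ge c\|e\|$. We may take $c\le1/3$.

For $s\ge0$ we have $2\Phi(s)-1\ge s/(2+2s)$, and $s^2/(1+s)$ is convex. Jensen's inequality gives
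$$\mathbb E[\operatorname{sign}(\tilde r-w\cdot x)\,e\cdot x]\ge M\Big(\frac{M}{2+2M}-2\epsilon\Big).$$
Set $C_0=8/c$ and $c_0=c^2/4$. Since $\|e\|\le3$, the variable $\xi=\operatorname{sign}(\tilde r-w\cdot x)\,e\cdot x/\|e\|$ satisfies $\mathbb E\xi\ge c_0D$ whenever $D>0$.

Let $n$ be the updated count and $\gamma=1/(c_0n)$. The quantity $D$ is the distance from $w$ to a ball contained in the ball of radius 2. Hence, before rounding,
$$D_{\rm new}^2\le D^2-2\gamma D\xi+\gamma^2\Gamma^2 .$$
Let $s_n=c_0^2n/(2\Gamma^2)$. Since $|\xi|\le\Gamma$, Hoeffding's lemma gives
$$\mathbb E\exp(s_nD_{\rm new}^2)\le\exp\big(s_{n-1}D^2+1/(2n)\big).$$
Rounding adds at most $1/(2n)$ to the exponent. Thus $\exp(s_{n_i}D_i^2-\sum_{j\le n_i}1/j)$ is a supermartingale starting at 1. Ville's inequality and a union bound over arms finish the proof. With a fixed order of pulls, the same argument applies without the threshold. □

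*Proof of Theorem 4.* Write $\mu_i^*-w_i=e_i'+e_i''$, where $\|e_i'\|\le C_0\epsilon$ and $\|e_i''\|=D_i$. By Lemma 1 and Gaussian tails, with probability $1-O((kT)^{-2})$ we have $|e_i''\cdot x_i^t|\le B/\sqrt{n_i+1}$ throughout. The failure event contributes $O(1)$ to the regret, by Cauchy–Schwarz. Otherwise round $t$ costs at most
$$2\max_i|e_i'\cdot x_i^t|+2B/\sqrt{n_{i_t}+1}.$$
The first term has expectation $O(\epsilon\sqrt{\log k})$. The second sums to at most $4B\sqrt{kT}$. □

**Removing the dependence on $k$.** The second algorithm uses EXP4 (Auer et al., 2002). Over $\tau$ rounds with $P$ policies and adaptively chosen rewards in $[0,1]$, its expected regret to each fixed policy is at most $\sqrt{2\tau k\log P}$ (Bubeck & Cesa-Bianchi, 2012, Theorem 4.2).

Let $\bar x$ be $x$ with entries clipped at $\pm dkT$ and rounded to multiples of $(dkT)^{-2}$. Our policies are $\arg\max_i\nu_i\cdot\bar x_i$, with each $\nu_i$ in a $1/(kT)$-net of the unit ball. Thus $\log P=\tilde O(kd)$.

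> **Input:** The horizon $T$ and a number $\tau\le T$.
> 1. Pull each arm $\lceil\sqrt{d\tau}\rceil$ times, updating as in Figure 1. Then freeze the $w_i$.
> 2. Run EXP4 for $\tau$ rounds. After pulling $i$, give it the reward $w_i\cdot\bar x_i^t+\sqrt{\pi/2}\operatorname{sign}(\tilde r_t-w_i\cdot x_i^t)$, clipped at $\pm C\sqrt{\log(kT)}$. Store the rounded contexts, the arm and the sign, and recompute the weights from these records.
> 3. Pick one of these $\tau$ rounds uniformly. Draw a policy from EXP4's distribution in that round, and follow it to the end.

Figure 2: A robust learner that stores $\tau$ rounds.

**Theorem 5.** *For $\epsilon\le c/\log k$, the algorithm in Figure 2 uses $\tilde O(kd\tau)$ bits and has regret $\tilde O(kT\sqrt{d/\tau})+O(\epsilon T)$. A variant has the same bounds for i.i.d. contexts from any distribution on the unit ball.*

*Proof.* Step 1 costs $\tilde O(k\sqrt{d\tau})$. Let $\Delta_i=(\mu_i^*-w_i)\cdot x_i^t$. For every real $\Delta$,
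$$\big|\sqrt{\pi/2}\,(2\Phi(\Delta)-1)-\Delta\big|\le\Delta^2 .$$
So the reward given to EXP4 has conditional mean within $3\epsilon+\Delta_i^2$ of $\mu_i^*\cdot x_i^t$, apart from clipping and rounding. Clipping, rounding and the net together cost $O(1/T)$ per round in expectation. By Lemma 1,
$$\mathbb E\max_i\Delta_i^2=O(\epsilon^2\log k)+\tilde O(\sqrt{d/\tau}).$$
The average regret in Step 2 is therefore $\tilde O(k\sqrt{d/\tau})+O(\epsilon)$. Since contexts are i.i.d., each round of Step 3 has this same expected regret.

For contexts in the unit ball, skip Step 1 and give EXP4 the reward $\operatorname{sign}(\tilde r_t)$. Its mean is within $2\epsilon$ of $2\Phi(\mu_i^*\cdot x_i^t)-1$. The slope of $\Phi$ on $[-1,1]$ lies between two positive constants, so the same conclusion follows. □

Taking $\tau=T$ completes Theorem 1. When the horizon allows it, $\tau=\tilde\Theta(k^2d/\epsilon^2)$ gives regret $O(\epsilon T)$ with $\tilde O(k^3d^2/\epsilon^2)$ bits.

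## 3 DETECTING A HIDDEN DIRECTION

All our lower bounds come from one testing problem in dimension $n$. Put $W=\log^{10}n$. Call a real function $f(u)=\sum_{\omega\in\Omega}c_\omega e^{i\omega u}$ *$m$-admissible* if
$$|\Omega|\le W,\qquad\Omega\subset[-W,W],\qquad\mathbb E[f(g)g^p]=0\quad(0\le p<m).$$
Its *weight* is $\sum_\omega|c_\omega|$. Differentiating $\mathbb Ef(g+s)=\mathbb E[f(g)e^{sg-s^2/2}]$ at $s=0$ shows that
$$\sum_\omega c_\omega e^{-\omega^2/2}\omega^p=0\qquad(0\le p<m).\tag{1}$$

In each of $T$ rounds, an algorithm sees $k\ge1$ independent vectors from $\mathcal N(0,I_n/n)$. It selects one, say $z$, and receives a label $b\in\{\pm1\}$.

- Under $\mathbb P_0$, the label is a fair coin.
- Under $\mathbb P_1$, a vector $\theta\sim\mathcal N(0,I_n)$ is drawn at the start, and the label has conditional mean $\beta f(\theta\cdot z)$.

The algorithm outputs a number in $[-1,1]$ at the end of the last round.

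**Theorem 6.** *Fix $A\ge1$, $\delta,\kappa\in(0,1)$ and an integer $m\ge360A/(\delta\kappa)$. The following holds for all large $n$. Let $f$ be $m$-admissible with weight at most 1, let $kT\le n^A$, and let $\beta>0$ and $S$ satisfy*
$$S\ge n^2,\qquad\beta^2S\le n^{2-\delta-\kappa A}.\tag{2}$$
*Then the expected outputs of any $S$-bit algorithm under $\mathbb P_0$ and $\mathbb P_1$ differ by at most $n^{-6A}$.*

We assume these hypotheses throughout the section, and set
$$\eta=n^{-\delta/20},\qquad\ell=\lfloor\eta^{10}n\rfloor .$$
All matrices $Z$ below have at most $n^A$ rows $z_j\in\mathbb R^n$. We call $Z$ *Gaussian* if its rows are i.i.d. $\mathcal N(0,I_n/n)$. For a set $J$ of rows, let $Z_J$ be the corresponding submatrix and put
$$f_Z^J(\theta)=\prod_{j\in J}f(\theta\cdot z_j).$$
Norms and inner products of such functions are taken in $L^2$ of $\theta\sim\mathcal N(0,I_n)$.

Call $Z$ *good* if $\|Z_JZ_J^\top-I\|_{\rm op}\le\eta^2$ whenever $|J|\le\eta^5n$. For Gaussian $Z$, the singular values of $Z_J$ are within $\sqrt{|J|/n}+s$ of 1, except with probability $2e^{-ns^2/2}$ (Davidson & Szarek, 2001). Taking $s=\eta^2/4$ and a union bound over $J$ gives
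$$\mathbb P(Z\text{ is not good})\le e^{-\eta^5n}.\tag{3}$$

**Products correlate with few plane waves.** The first lemma shows that $f_Z^J$ can correlate with $e^{i\theta\cdot w}$ only if most rows in $J$ have a noticeable component along $w$.

**Lemma 2.** *Let $Z$ be good, $|J|\le2\ell$ and $w\in\mathbb R^n$. Suppose $s$ of the indices $j\in J$ satisfy $|z_j\cdot w|\le\eta$. Then*
$$\big|\mathbb E_\theta[f_Z^J(\theta)e^{i\theta\cdot w}]\big|\le e^{3|J|}\,n^{-9As/\kappa}.$$

*Proof.* Let $G=Z_JZ_J^\top-I$. Write $Z_Jw=a+a'$, where $a$ keeps the $s$ small coordinates and $a'$ keeps the others. Define the entire function
$$h(\lambda)=\sum_{\omega\in\Omega^J}\Big(\prod_jc_{\omega_j}\Big)\exp\Big(-\frac{\|w\|^2+\|\omega\|^2}{2}-\omega\cdot a'-\lambda\,\omega\cdot a-\frac{\lambda^2}{2}\omega^\top G\omega\Big).$$
At $\lambda=1$ the exponent is $-\|w+Z_J^\top\omega\|^2/2\le0$, so $h(1)$ is the expectation we want.

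For $|\lambda|\le1/(W\eta)$, the exponent differs from its value at 1 by at most
$$|\lambda-1|\,W\eta|J|+\tfrac12|\lambda^2-1|\,W^2\eta^2|J|\le3|J|.$$
Hence $|h|\le e^{3|J|}$ on this disc.

The coefficient of $\lambda^p$ in $\exp(-\lambda\,\omega\cdot a-\lambda^2\omega^\top G\omega/2)$ is a polynomial in $\omega$ of degree at most $p$. If $p<ms$, each of its monomials has degree less than $m$ in some small coordinate $j$. Since $a'_j=0$, the sum over $\omega_j$ vanishes by (1).

So $h$ has a zero of order at least $ms$ at the origin, and the Schwarz lemma gives $|h(1)|\le e^{3|J|}(W\eta)^{ms}$. Finally, $W\eta\le n^{-\delta/40}$ and $m\delta/40\ge9A/\kappa$. □

Taking $w=0$, every good $Z$ satisfies
$$\sum_{1\le|J|\le2\ell}|\mathbb E_\theta f_Z^J|\le\sum_{j\ge1}(e^3n^{-8A})^j\le n^{-7A}.\tag{4}$$
This implies, for good $Z$ and real coefficients $\alpha_J$,
$$\Big\|\sum_{|J|=\ell}\alpha_Jf_Z^J\Big\|^2\le2\sum_J\alpha_J^2.\tag{5}$$
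To see this, replace the numbers $f(\theta\cdot z_j)$ by random signs that, given $\theta$, are independent and have those means. By Jensen's inequality the second moment does not decrease. It becomes $\sum_{I,J}\alpha_I\alpha_J\,\mathbb E_\theta f_Z^{I\triangle J}$. By (4), the matrix of this quadratic form has absolute row sums at most 2.

**Counting heavy sets.** Let $Z,Z'$ be two matrices. Call a set $J$ of $\ell$ rows of $Z$ *heavy* if
$$|\langle f_Z^J,f_{Z'}^I\rangle|>n^{-2A\ell}$$
for some set $I$ of $\ell$ rows of $Z'$. Let $\mathcal H(Z,Z')$ be the family of heavy sets. Put $\Lambda=(\eta/\beta)^{2\ell}$, which is at least 1 by (2).

**Lemma 3.** *Fix a good $Z'$, and let $Z$ be Gaussian. Then*
$$\mathbb P\big(Z\text{ is good and }|\mathcal H(Z,Z')|>\Lambda\big)\le e^{-4S}.$$

*Proof. Step 1: each heavy set has a witness.* Let $\mathcal W$ be the set of vectors $\sum_{j\in I}\omega_jz'_j$ with $|I|=\ell$ and $\omega_j\in\Omega$. Then $|\mathcal W|\le(n^AW)^\ell$, and $\|w\|^2\le2W^2\ell$ for all $w\in\mathcal W$.

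Each $f_{Z'}^I$ is a combination of waves $e^{i\theta\cdot w}$, $w\in\mathcal W$, of total weight at most 1. If $s\ge\kappa\ell/3$, the bound in Lemma 2 is at most $e^{3\ell}n^{-3A\ell}\le n^{-2A\ell}$. So, when $Z$ is good, each heavy $J$ has a *witness* $w\in\mathcal W$ such that
$$|z_j\cdot w|>\eta\quad\text{for all but at most }\kappa\ell/3\text{ indices }j\in J.\tag{6}$$

*Step 2: isoperimetry.* Let $\mathcal T$ be the closed set of matrices $Z^0$, of the same shape as $Z$, such that for every $w\in\mathcal W$ at most $\kappa\ell/3$ rows have $|z_j^0\cdot w|>\eta^2$. For a Gaussian row and a fixed $w$, this inequality has probability at most
$$2\exp\big(-\eta^4n/(4W^2\ell)\big)\le e^{-1/\eta}.$$
So the complement of $\mathcal T$ has Gaussian measure at most $(n^AW)^\ell(n^Ae^{-1/\eta})^{\kappa\ell/3}\le1/2$.

By Gaussian isoperimetry (see Ledoux, 2001), the Frobenius distance from $Z$ to a set of measure at least $1/2$ exceeds $\sqrt\rho$ with probability at most $e^{-n\rho/2}$. Take $\rho=8S/n$, and note that $\rho\ge\ell$. Outside an event of probability $e^{-4S}$,
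$$Z=Z^0+Y,\qquad Z^0\in\mathcal T,\qquad\|Y\|_F^2\le\rho .$$
Fix a good $Z$ with such a decomposition. We show that $|\mathcal H(Z,Z')|\le\Lambda$.

*Step 3: a random set nearly covers each heavy set.* Let $y_j$ be the rows of $Y$. For $\zeta\in\mathbb R^n$ define
$$R(\zeta)=\{j:|y_j\cdot\zeta|>3\eta^2\},\qquad\mathcal E_J=\{\zeta:|R(\zeta)|\le\rho/\eta^5,\ |J\setminus R(\zeta)|\le\kappa\ell\}.$$
Let $J$ be heavy with witness $w$, and let $\zeta=w+W\xi$ with $\xi\sim\mathcal N(0,I_n)$. We claim that $\mathbb P(\zeta\in\mathcal E_J)\ge1/2$.

Every $j\in R(\zeta)$ is of at least one of three types.

- $|z_j\cdot w|>\eta^2$. There are at most $q=4W^2\ell/\eta^4$ such rows. Otherwise, a set $I$ of $\lfloor q\rfloor+1\le\eta^5n$ of them would satisfy $q\eta^4<\|Z_Iw\|^2\le2\|w\|^2\le q\eta^4$, because $Z$ is good.
- $|z_j^0\cdot w|>\eta^2$. There are at most $\ell$ such rows, because $Z^0\in\mathcal T$.
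- $W|y_j\cdot\xi|>\eta^2$. Since $\mathbb E\|Y\xi\|^2\le\rho$, with probability at least $3/4$ there are at most $4W^2\rho/\eta^4$ such rows.

Thus $|R(\zeta)|\le9W^2\rho/\eta^4\le\rho/\eta^5$ with probability at least $3/4$.

By (6) and the definition of $\mathcal T$, all but $2\kappa\ell/3$ indices $j\in J$ have $|y_j\cdot w|\ge\eta/2$. A Gaussian variable with mean $a\ne0$ and any variance lies in $[-s|a|,s|a|]$ with probability at most $s$, for $s\le1/2$. Indeed, its density there is at most $1/(2|a|)$.

So each of these indices is missing from $R(\zeta)$ with probability at most $6\eta$. By Markov's inequality, more than $\kappa\ell/3$ of them are missing with probability at most $18\eta/\kappa\le1/4$. The claim follows.

*Step 4: double counting.* The density of $\mathcal N(w,W^2I)$ relative to $\nu=\mathcal N(0,W^2I)$ has second moment $e^{\|w\|^2/W^2}\le e^{2\ell}$. By Cauchy–Schwarz, $\nu(\mathcal E_J)\ge e^{-2\ell}/4$ for every heavy $J$. Note that $\nu$ does not depend on the witness.

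Now fix $\zeta$. A set $J$ with $\zeta\in\mathcal E_J$ is determined by $J\cap R(\zeta)$ and $J\setminus R(\zeta)$. So there are at most
$$\Big(\frac{e\rho}{\eta^5\ell}\Big)^\ell(2n^{\kappa A})^\ell$$
such sets. By (2), $n^{\kappa A}\rho/\ell\le16\eta^{10}/\beta^2$. Integrating over $\zeta\sim\nu$ gives
$$|\mathcal H(Z,Z')|\le4\big(32e^3\eta^5/\beta^2\big)^\ell\le\Lambda.\qquad\square$$

**What $S$ bits can retain.** Lemma 3 limits how much of a degree-$\ell$ sum of products survives conditioning on a memory state.

**Lemma 4.** *Let $Z$ be Gaussian. Let $V\in\{0,1\}^S$ and $\alpha_J\in[-1,1]$ be random variables with any joint distribution with $Z$. Put $\Psi=\sum_{|J|=\ell}\alpha_Jf_Z^J$. Then*
$$\sum_v\big\|\mathbb E[\Psi\,\mathbf 1_{V=v}]\big\|\le2(\eta/\beta)^\ell .$$

*Proof.* We always have $\|\Psi\|\le n^{A\ell}$. By (3), replacing $\Psi$ by $\bar\Psi=\Psi\mathbf 1_{Z\text{ good}}$ changes the sum by $o(1)$.

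Let primes denote an independent copy of all the variables. Suppose $Z$ and $Z'$ are good, and both $\mathcal H(Z,Z')$ and $\mathcal H(Z',Z)$ have size at most $\Lambda$. Expand $\langle\Psi,\Psi'\rangle$ over pairs $(J,I)$.

By Cauchy–Schwarz and (5), the pairs in $\mathcal H(Z,Z')\times\mathcal H(Z',Z)$ contribute at most $2\Lambda$. Every other pair contributes at most $n^{-2A\ell}$, for a total of at most 1. Applying Lemma 3 in both directions therefore gives
$$\mathbb P\big(\langle\bar\Psi,\bar\Psi'\rangle>3\Lambda\big)\le2e^{-4S}.$$
It follows that, for each $v$,
$$\big\|\mathbb E[\bar\Psi\mathbf 1_{V=v}]\big\|^2=\mathbb E\big[\langle\bar\Psi,\bar\Psi'\rangle\mathbf 1_{V=V'=v}\big]\le3\Lambda\,\mathbb P(V=v)^2+2n^{2A\ell}e^{-4S}.$$
Take square roots and sum over the $2^S$ values of $v$. Since $S\ge n^2$, the result is at most $\sqrt{3\Lambda}+o(1)$. Including the first $o(1)$ term, the total is at most $2\sqrt\Lambda$. □

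*Proof of Theorem 6.* Fix the random tape. Let $V_t$ be the state after round $t$, let $O$ be the output, and let $(z_{j_t},b_t)$ be the selected vector and its label. Put $a_t=\beta b_tf(\theta\cdot z_{j_t})$.

Given $\theta$, the likelihood ratio of the transcript with respect to $\mathbb P_0$ is $\prod_t(1+a_t)$. Group its monomials of degree above $\ell$ by their $(\ell+1)$-st index. With $e_p$ the elementary symmetric polynomials,
$$\prod_{t=1}^T(1+a_t)-1=\sum_{p=1}^\ell e_p(a_1,\dots,a_T)+\sum_{t=1}^Te_\ell(a_1,\dots,a_{t-1})\,a_t\prod_{s>t}(1+a_s).\tag{7}$$
Multiply by $O$, and average over $\mathbb P_0$ and an independent $\theta$. The left side becomes the difference of the expected outputs.

In the first sum, average over $\theta$ first. By (3) and (4), applied to the matrix of all $kT$ vectors, its contribution is at most $n^{-7A}+(2n^A)^\ell e^{-\eta^5n}$ in absolute value.

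In term $t$ of the second sum, average first over rounds $t,\dots,T$. These rounds depend on the past only through $V_{t-1}$. The product $\prod_{s>t}(1+a_s)$ is nonnegative and has conditional mean 1. So the average of $Oa_t\prod_{s>t}(1+a_s)$ is a function of $(V_{t-1},\theta)$ bounded by 1.

The remaining factor $e_\ell(a_1,\dots,a_{t-1})$ equals $\beta^\ell\Psi$ with $\Psi$ as in Lemma 4. Here $Z$ consists of all vectors shown before round $t$. The coefficient $\alpha_J$ is a product of labels if every row in $J$ was selected, and is zero otherwise. By Cauchy–Schwarz in $\theta$ and Lemma 4, term $t$ contributes at most $2\eta^\ell$.

The total is at most $n^{-7A}+(2n^A)^\ell e^{-\eta^5n}+2T\eta^\ell\le n^{-6A}$. □

## 4 MEMORY LOWER BOUNDS FOR BANDITS

The following bounds hold even if the learner knows $\epsilon$ and all arms share one parameter vector. The adversary's distribution depends only on the context of the pulled arm.

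**Theorem 7.** *For every $A\ge1$ and $\delta\in(0,1)$ there are $c,k_0>0$ with the following properties. Let $kT\le d^A$ and $\epsilon\ge d^{-A}$.*

*(a) Suppose $d\ge d_0(A,\delta)$ and $\epsilon\le d^{-\delta}$. With Gaussian contexts, every learner with at most $d^{2-\delta}/\epsilon^2$ bits has regret at least $(c\sqrt{\log k}-1)\,\epsilon T$ on some instance.*

*(b) Suppose $k\ge k_0$, $d\ge d_0(A,\delta,k)$ and $\epsilon\le1/d$. There is a context distribution on the unit ball for which every learner with at most $d^{-\delta}/\epsilon^2$ bits has regret at least $k^c\epsilon T$ on some instance.*

We need an admissible function that is uniformly close to the true reward. Put $L=\log n$.

**Lemma 5.** *Fix an odd $r$ and $m\ge r$, and let $H=(14\sqrt m)^r$. For large $n$ there is an $m$-admissible $F$ of weight $L^{O(1)}$ with $|F(u)-u^r|\le H$ for $|u|\le L$.*

*Proof.* Let $p$ be a polynomial of degree less than $m$. Gaussian hypercontractivity gives $\|p\|_4\le3^{m/2}\|p\|_2$ (O'Donnell, 2014). By Hölder's inequality, $\|p\|_2\le3^m\|p\|_1$. With $s=6\sqrt m$,
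$$\|g^r\mathbf 1_{|g|>s}\|_2\le s^{-m}\|g^{r+m}\|_2\le s^{-m}(4m)^{(r+m)/2}\le3^{-m}s^r .$$
Splitting at $|g|=s$ gives $|\mathbb E[g^rp(g)]|\le2s^r\|p\|_1$. By the Hahn–Banach theorem, some $h_0$ with $|h_0|\le2s^r$ has the same *moments* $\mathbb E[h_0(g)g^j]$, $j<m$, as $u^r$.

Periodize $h_0$ from a long interval and take a Fejér mean. This gives a trigonometric polynomial $h$, independent of $n$, with $|h|\le2s^r$ and moments as close to those of $h_0$ as we like.

Let $\psi(u)=(B\sin(u/B))^r$ with $B=L^{r+2}$. Its weight is at most $B^r$, it is within 1 of $u^r$ for $|u|\le L$, and its moments tend to those of $u^r$.

No nonzero polynomial is orthogonal to every $e^{i\omega g}$. So the moment map on real trigonometric polynomials is onto $\mathbb R^m$, and we may fix a linear right inverse. If $h$ is accurate enough and $n$ is large, a correction of weight at most 1 therefore cancels the moments of $\psi-h$. Let $F$ be the corrected function. It has $O(1)$ frequencies, all of size $O(1)$, and its error is at most $2s^r+2\le H$. □

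*Proof of Theorem 7. Parameters.* We apply Theorem 6 with parameters $(A',\delta',\kappa)$ and the least permitted $m$, chosen as follows.

| | $r$ | $n$ | $(A',\delta',\kappa)$ | $S$ |
|---|---|---|---|---|
| (a) | $1$ | $d$ | $(A,\ \delta/4,\ \delta/(4A))$ | $\lfloor d^{2-\delta}/\epsilon^2\rfloor$ |
| (b) | odd, at least 3, fixed below | $\lfloor d^{1/r}\rfloor$ | $(2rA,\ 1/2,\ \delta/(2A))$ | $\lfloor d^{-\delta}/\epsilon^2\rfloor$ |

Take $F$ and $H$ from Lemma 5, and let $M=L^{O(1)}$, $M\ge1$, bound the weight of $F$. Set
$$f=F/M,\qquad\alpha=\epsilon/(2H),\qquad\beta=\alpha ML .$$
Since $\beta\le\epsilon L^{O(1)}$, condition (2) holds in both cases.

*The simulation.* We turn a learner into an algorithm for the testing problem.

- In case (a), show it the contexts $x=\sqrt n\,z$, and let every arm have parameter $\mu^*=\alpha\theta/\sqrt n$.
- In case (b), show it $x=(z/2)^{\otimes r}$, padded with zeros, or $x=0$ if $\|z\|>2$. Let $\mu^*=\alpha(2\theta)^{\otimes r}$.

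Apart from zeroed contexts, $\mu^*\cdot x=\alpha u^r$, where $u=\theta\cdot z$. Call $\theta$ *typical* if $\|\theta\|/\sqrt n\in[1/2,2]$. For typical $\theta$ we have $\|\mu^*\|\le1$.

Select the vector of the arm that the learner pulls. Let $\varphi_2$ be the density of $\mathcal N(0,4)$. On receiving the label $b$, give the learner a reward with density
$$(1-\epsilon)\varphi(y)\big(1+b\,y\mathbf 1_{|y|\le L}/L\big)+\epsilon\varphi_2(y).$$
Under $\mathbb P_1$, averaging over $b$ gives the density
$$p_u(y)=(1-\epsilon)\varphi(y)\big(1+\alpha F(u)\,y\mathbf 1_{|y|\le L}\big)+\epsilon\varphi_2(y).$$

*This is a Huber contamination.* Let $|u|\le L$ and $v=\alpha u^r$. Then $|v|\le\epsilon L^r\le1$ and $|v-\alpha F(u)|\le\epsilon/2$. Since $\varphi(y-v)\le\varphi(y)e^{vy}$,
$$\varphi(y-v)-\varphi(y)\big(1+\alpha F(u)y\mathbf 1_{|y|\le L}\big)\le\varphi(y)\Big(\frac\epsilon2|y|+|vy|\mathbf 1_{|y|>L}+v^2y^2e^{|y|}\Big).$$
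We have $\varphi(y)=2e^{-3y^2/8}\varphi_2(y)$. So the first term on the right is at most $\frac34\epsilon\varphi_2(y)$, and the other two are $o(\epsilon)\varphi_2(y)$ uniformly in $y$. Hence $p_u(y)\ge(1-\epsilon)\varphi(y-v)$. In other words,
$$p_u=(1-\epsilon)\mathcal N(v,1)+\epsilon Q_u$$
for some distribution $Q_u$.

For each typical $\theta$, define an instance whose adversary uses $Q_u$. If $|u|>L$ or the context was zeroed, the adversary uses the clean law instead. Draw $\theta$ conditioned to be typical. The resulting interaction is within $n^{-\omega(1)}$ of the simulation in total variation, because atypical $\theta$, $|u|>L$ and $\|z\|>2$ each have probability $n^{-\omega(1)}$.

*The regret.* Stop the simulation in round $t$ and output the label $b_t$. Its mean is zero under $\mathbb P_0$. Under $\mathbb P_1$ its mean is $\alpha L\,\mathbb EF(u_t)$, where $u_t$ belongs to the pulled arm. By Theorem 6,
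$$|\mathbb EF(u_t)|\le n^{-6A'}/(\alpha L)=o(1).$$
The same bound $o(1)$ holds on the random instance. By Lemma 5 and Gaussian tails, the pulled arm has expected true reward at most $\alpha(H+o(1))$.

Given a typical $\theta$, the $k$ values of $u$ in a round are i.i.d. centered Gaussians with standard deviation at least $1/2$. For odd $r$ and $a\ge a'$, we have $a^r-a'^r\ge2((a-a')/2)^r$. Apply this to the maximum and minimum of $k$ standard Gaussians. Symmetry and Jensen's inequality give
$$\mathbb E\max_ig_i^r\ge(\mathbb E\max_ig_i)^r ,$$
and $\mathbb E\max_ig_i=\Omega(\sqrt{\log k})$. Zeroing contexts changes the best arm's expected reward by $o(\alpha)$. Summing over rounds, some typical $\theta$ has
$$\mathsf{Reg}\ge\Big(\big(c_1\sqrt{(\log k)/m}\big)^r-1\Big)\epsilon T\tag{8}$$
for an absolute constant $c_1>0$.

In case (a), $m$ depends only on $A$ and $\delta$, so (8) is the claim.

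In case (b), $m\le C_1r$ with $C_1=C_1(A,\delta)$. Let $r$ be the largest odd integer not exceeding $c_1^2\log k/(4C_1)$. For $k\ge k_0$ we have $r\ge3$, and the factor in (8) is at least $2^r-1\ge k^c$. □

**Corollary 1.** *Fix $C\ge1$, $A\ge2$ and $\delta\in(0,1/4)$. Let $k$ be a sufficiently large constant, let $d$ be sufficiently large, and let $d^2\le T\le d^A$. Suppose a learner for Gaussian contexts guarantees*
$$\mathsf{Reg}\le d^\delta\sqrt{dT}+C\epsilon T\qquad\text{for all }\epsilon\le d^{-\delta}.$$
*Then it uses more than $d^{1-3\delta}T$ bits.*

*Proof.* Take $\epsilon=d^\delta\sqrt{d/T}$, which lies in $[d^{-A},d^{-\delta}]$. The guarantee becomes $(C+1)\epsilon T$, and $d^{2-\delta}/\epsilon^2=d^{1-3\delta}T$. Apply Theorem 7(a) with $A+1$ in place of $A$, and with $c\sqrt{\log k}>C+2$. □

For a suitable absolute constant $C$, Theorem 5 meets this guarantee with $\tilde O(dT)$ bits. Since $\delta$ is arbitrary, the exponents of $d$ and $T$ are both tight.

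## 5 ROBUST MEAN ESTIMATION

Here an estimator reads i.i.d. samples, one per round, from a law within total variation distance $\epsilon$ of $\mathcal N(\mu,I_d)$.

**Theorem 8.** *For every $A\ge1$ and $\delta\in(0,1)$ there is $c>0$ such that the following holds for large $d$ and $d^{-A}\le\epsilon\le d^{-\delta}$. No estimator with at most $d^A$ samples and $d^{2-\delta}/\epsilon^2$ bits achieves $\|\hat\mu-\mu\|\le c\epsilon\sqrt{\log(1/\epsilon)}$ with probability $2/3$ on every instance with $\|\mu\|\le1$.*

*Proof.* Use Theorem 6 with $k=1$ and the parameters of case (a) above. Implied constants may depend on $A$ and $\delta$. Put $L=\log d$ and $t=\sqrt{\delta L/8}/m$. We first build an odd admissible $F$ that is within $O(1/t)$ of the identity on average.

Let $q(u)=\cos^{2j}(u/\sqrt{2j})$ with $j=\lceil L^8\rceil$. It takes values in $[0,1]$ and has weight 1. It has $2j+1$ frequencies, each of size at most $\sqrt{2j}$. Uniformly for $|u|\le2L$, we have $q(u)=(1+o(1))e^{-u^2/2}$.

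For $1\le p\le m$ and $|u|\le L$, it follows that
$$q(u-2pt)\varphi(u)=(1+o(1))\,e^{-p^2t^2}e^{-(u-pt)^2}/\sqrt{2\pi}.$$
The region $|u|>L$ contributes $d^{-\omega(1)}$ to any fixed moment. So this function has integral $\nu_p=(1+o(1))e^{-p^2t^2}/\sqrt2$. Define the odd functions
$$h_p(u)=\frac{q(u-2pt)-q(u+2pt)}{2\nu_p}.$$
They satisfy $\mathbb E|h_p(g)|\le1$, and $\mathbb E[h_p(g)(g/t)^s]=p^s+o(1)$ for each fixed odd $s$.

Let $\psi(u)=L^3\sin(u/L^3)$. For odd $s<2m$ we have $\mathbb E[\psi(g)(g/t)^s]=O(1/t)$. The matrix $(p^s)$, indexed by $p\le m$ and odd $s<2m$, is a rescaled Vandermonde matrix and is invertible. So there are coefficients $\gamma_p=O(1/t)$ such that $h=\sum_p\gamma_ph_p$ matches these moments of $\psi$. The even moments of both functions vanish.

Thus $F=\psi-h$ is odd and $m$-admissible, its weight $M$ is $O(d^{\delta/8})$, and $\mathbb E|h(g)|=O(1/t)$.

Set $\alpha=c_2\epsilon t$ for a small constant $c_2$. Let $f=F/M$ and $\beta=\alpha M$. Then $\beta\le\epsilon d^{\delta/4}$, so (2) holds. Feed the estimator the samples $X=b\sqrt d\,z$.

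Under $\mathbb P_0$ they have law $\mathcal N(0,I)$. Under $\mathbb P_1$, put $v=\theta/\sqrt d$. Since $F$ is odd, their density relative to $\mathcal N(0,I)$, given $\theta$, is $1+\alpha F(v\cdot X)$.

With probability $1-o(1)$ we have $|\|v\|-1|\le d^{-1/3}$. In that case, the total variation distance from this law to $\mathcal N(\alpha v,I)$ is
$$\tfrac12\mathbb E\big|e^{\alpha u-\alpha^2\|v\|^2/2}-1-\alpha F(u)\big|\le O(\alpha^2)+\alpha\,\mathbb E|u-\psi(u)|+\alpha\,\mathbb E|h(u)|,$$
where $u\sim\mathcal N(0,\|v\|^2)$. Here $\mathbb E|u-\psi(u)|=O(L^{-6})$. The laws of $u$ and $g$ are within $O(d^{-1/3})$ in total variation, so
$$\mathbb E|h(u)|\le O(1/t)+O(d^{\delta/8-1/3})=O(1/t).$$
For small $c_2$, the distance is therefore at most $\epsilon$.

Suppose the estimator has error at most $\alpha/3$ with probability $2/3$ on every instance. Then the output $\mathbf 1\{\|\hat\mu\|>\alpha/2\}$ has mean at most $1/3$ under $\mathbb P_0$ and at least $2/3-o(1)$ under $\mathbb P_1$. This contradicts Theorem 6. Since $\epsilon\ge d^{-A}$, we have $\alpha=\Omega(\epsilon\sqrt{\log(1/\epsilon)})$, which proves the theorem. □

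## 6 CONCLUSIONS

For Gaussian contexts, a large fixed number of arms, polynomial horizons and inverse-polynomial corruption rates, the penalty $O(\sigma\epsilon T)$ has a memory threshold of about $d^2/\epsilon^2$ bits. This is the size of $d/\epsilon^2$ raw observations. The same threshold governs error $O(\epsilon)$ in one-pass robust mean estimation.

Several questions remain open. Our lower bounds do not cover constant $\epsilon$, superpolynomial horizons or multiple passes. The Gaussian bandit bounds are $k^3d^\delta$ apart, up to logarithms, and the dependence on $d$ in Theorem 7(b) does not match the upper bound. The algorithms assume that the parameter norms are at most the noise level.

## REFERENCES

Anonymous. Online learning under adversarial corruptions. Manuscript under double-blind review, n.d.

arXiv:2612.42591. Memory-sample tradeoffs in high-dimensional statistics. Preprint.

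arXiv:2612.49123. An optimal memory lower bound for learning parity with noise. Preprint.

arXiv:2612.50783. Sample–memory tradeoffs for one-pass learning with noisy labels. Preprint.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 2012.

S. Chen, F. Koehler, A. Moitra, and M. Yau. Online and distribution-free robustness: Regression and contextual bandits with Huber contamination. In *FOCS*, 2021.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.

I. Diakonikolas and D. Kane. *Algorithmic High-Dimensional Robust Statistics*. Cambridge University Press, 2023.

I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

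I. Diakonikolas, D. Kane, A. Pensia, and T. Pittas. Streaming algorithms for high-dimensional robust statistics. In *ICML*, 2022.

I. Diakonikolas, C. Gao, D. Kane, A. Pensia, and D. Xie. Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228, 2026.

R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Annals of Statistics*, 2024.

M. Forbes and Z. Kelley. Pseudorandom generators for read-once branching programs, in any order. In *FOCS*, 2018.

S. Garg, R. Raz, and A. Tal. Extractor-based time-space lower bounds for learning. In *STOC*, 2018.

S. Garg, P. Kothari, P. Liu, and R. Raz. Memory-sample lower bounds for learning parity with noise. In *RANDOM*, 2021.

S. Kapoor, K. Patel, and P. Kar. Corruption-tolerant bandit learning. *Machine Learning*, 2019.

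M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

S. Pesme and N. Flammarion. Online robust regression via SGD on the $\ell_1$ loss. In *NeurIPS*, 2020.

R. Raz. Fast learning requires good memory: A time-space lower bound for parity learning. In *FOCS*, 2016.

## A RELATED WORK

**Contaminated bandits and regression.** Kapoor et al. (2019) studied bandits with randomly timed adversarial corruptions. Chen et al. (2021) allow adversarial contexts and obtain the penalty $O(\sigma\epsilon\sqrt{k\log(1/\epsilon)}\,T)$ in polynomial time. Their penalty does not depend on the parameter norm, a generality our upper bounds do not address.

Diakonikolas et al. (2026) study regression with clean Gaussian covariates and contaminated responses. They show that error $o(\sigma\epsilon)$ is statistically possible but hard for statistical query algorithms. The factor $\sqrt{\log k}$ reflects the same phenomenon, since regret is decided by the most extreme of $k$ contexts. Theorem 7 applies to all algorithms with bounded memory, whatever their running time.

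**Memory lower bounds.** Raz (2016) proved a quadratic memory bound for learning parities, and Garg et al. (2018) extended it to extractor matrices. For parities on $n$ bits with label bias $\beta$, Garg et al. (2021) proved the bound $n^2/\beta$ and conjectured $n^2/\beta^2$. The preprints arXiv:2612.49123 and arXiv:2612.50783 prove this conjecture, and the former also treats general extractors.

Theorem 6 is a Gaussian counterpart of that result, for polynomially many samples. Extractor bounds scale with the product of two entropy parameters, which is an obstacle in the Gaussian setting. Aligning $\theta$ and $z$ with a common direction, at entropy costs $a$ and $b$, shifts $\theta\cdot z$ by a constant as soon as $ab\approx n$. Lemma 3 is what lets us reach nearly $n^2$.

For Gaussian problems, Dudeja & Hsu (2024) prove memory–sample tradeoffs for hidden-direction models with weak signals, using communication complexity. The bound for robust mean testing in arXiv:2612.42591 is of order $d^2/N^{2/m}$, for $N$ samples and a moment parameter $m$. Theorem 8 concerns polynomially small $\epsilon$, where it exceeds $d^2$ by a factor of nearly $\epsilon^{-2}$.
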